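# Sharp convergence rates in the trust region parameter for a Dai-Liao-style truncated Fletcher–Reeves method with exact line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The improved Dai-Liao-style hybrid conjugate gradient (iDLHCG) method of Yuan et al. truncates an arbitrary conjugate coefficient at a level set by a parameter $\nu>1$. We ask what this truncation costs and how $\nu$ should be chosen. The sufficient descent and trust region properties turn out to hold for every $\nu>0$. For exact line search and the Fletcher–Reeves, Dai–Yuan or conjugate descent coefficient, we determine the worst-case number of iterations per digit, up to absolute constants, for every $\nu>0$ and every large condition number $\kappa$. On strictly convex quadratics of unrestricted dimension, it is of order $\sqrt\kappa+\min\{1,\nu\}\kappa$. For runs converging to a nondegenerate minimizer of a possibly nonconvex $C^2$ function, its asymptotic value passes through the orders $\kappa$, $\nu\kappa$, $\nu^{-2}$ and $(\kappa/\nu)^{2/3}$ as $\nu$ decreases. The best order is then $\kappa^{2/3}$, attained at $\nu=\kappa^{-1/3}$. The lower bound $\nu\kappa$ comes from quadratics on which the search directions run back and forth through about $1/\nu$ vectors.

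**KEYWORDS** conjugate gradient method, convergence rate, lower bound, trust region property, unconstrained optimization

**MSC CLASSIFICATION** 65K05, 90C30, 90C60

## 1 | INTRODUCTION

### 1.1 | Truncated conjugate gradient method

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, and write $g_k=\nabla f(x_k)$. A conjugate gradient (CG) method for minimizing $f$ takes the form

$$x_{k+1}=x_k+l_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{1}$$

We call the line search *exact* if $l_k>0$ and $g_{k+1}^\top d_k=0$. In that case, the Fletcher–Reeves (FR) [2], Dai–Yuan (DY) [3] and conjugate descent (CD) [4] coefficients all equal $\|g_k\|^2/\|g_{k-1}\|^2$. The Polak–Ribière–Polyak (PRP), Hestenes–Stiefel (HS) and Liu–Storey (LS) coefficients all equal $g_k^\top(g_k-g_{k-1})/\|g_{k-1}\|^2$.

Many recent methods enforce the *trust region property* $\|d_k\|\le C\|g_k\|$, which simplifies the proof of global convergence. Yuan et al. [1] obtain it by truncation. With $a^+=\max\{a,0\}$, their threshold can be written as

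$$\beta_k^{\rm idlhcg}=\frac{\|g_k\|^2-\max\left\{\frac{\|g_k\|}{\|d_{k-1}\|}g_k^\top d_{k-1},\frac{\|g_k\|}{\|g_{k-1}\|}g_k^\top g_{k-1},0\right\}-t\,\big(g_k^\top(x_k-x_{k-1})\big)^+}{\nu\|g_k\|\|d_{k-1}\|+(g_k^\top d_{k-1})^+},\tag{2}$$

where $t\ge0$ and $\nu>1$. The iDLHCG method replaces a given coefficient $\beta_k$ in (1) by

$$\beta_k^{\rm iDLHCG}=\max\{0,\min\{\beta_k^{\rm idlhcg},\beta_k\}\}.\tag{3}$$

### 1.2 | Known convergence rates

Let $\kappa$ be the condition number. For fixed $\nu>1$ and fixed Wolfe parameters, Theorem 2 of [1] gives $O(\kappa^2)$ iterations per digit on uniformly convex functions. With exact line search, the estimate of de Klerk et al. [5], in the form of Das Gupta et al. [6, Corollary 1.1], improves this to $O((1+\nu^{-2})\kappa)$. Both arguments treat the conjugate term as an error in the gradient, so neither can show an advantage over steepest descent.

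Without truncation, the method is linear CG on quadratics and needs $O(\sqrt\kappa)$ iterations per digit. The classical proof uses the mutual conjugacy of all directions, which a single truncation destroys. Crowder and Wolfe [7] and Powell [8] showed that CG with a nonstandard initial direction in general converges only linearly. Powell [9] described the slow progress of the FR method when its directions are nearly orthogonal to the gradient. Fast rates can be recovered by changing the method, for example with periodic restarts [10] or accelerated gradient steps [11]. We know of no sharp estimate for the joint dependence of a truncated CG method on $\kappa$ and its trust region constant.

### 1.3 | Motivation and main contributions

Formula (3) raises three questions. (i) Is the restriction $\nu>1$ needed? (ii) How much of the speed of linear CG survives the truncation? (iii) On nonquadratic functions, is weaker truncation always better?

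Put $\bar\nu=\min\{1,\nu\}$ and $J=\min\{\bar\nu^{-2},(\kappa/\bar\nu)^{2/3}\}$, and define

$$T_Q=\max\{\sqrt\kappa,\bar\nu\kappa\},\qquad T_{\rm loc}=\max\{\bar\nu\kappa,J\}=\begin{cases}\kappa,&\nu\ge1,\\ \nu\kappa,&\kappa^{-1/3}\le\nu\le1,\\ \nu^{-2},&\kappa^{-1/2}\le\nu\le\kappa^{-1/3},\\ (\kappa/\nu)^{2/3},&\nu\le\kappa^{-1/2}.\end{cases}$$

Our answers follow. The second and third assume exact line search, the FR, DY or CD coefficient, and $\kappa$ larger than an absolute constant.

- Every $\nu>0$ gives the sufficient descent and trust region properties, for any line search and any $\beta_k$.
- On quadratics of unrestricted dimension, the worst-case number of iterations per digit is of order $T_Q$. The truncation enforces $\|d_k\|\le C\|g_k\|$ with $C=\sqrt{1+\nu^{-2}}$, so its price is an additional term of order $\kappa/C$.
- For runs converging to a nondegenerate minimizer of a $C^2$ function, the worst-case asymptotic number of iterations per digit is of order $T_{\rm loc}$. The choice $\nu=\kappa^{-1/3}$ gives $\kappa^{2/3}$, and no value of $\nu$ gives a smaller order. Every $\nu>1$ gives the order $\kappa$ of steepest descent.

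Section 2 proves the upper bounds. Section 3 constructs matching examples and combines the estimates in Theorem 5. Section 4 concludes.

## 2 | UPPER BOUNDS

### 2.1 | Algorithm framework and properties

**Algorithm 1** (iDLHCG method with $\nu>0$)

1. Choose $x_0$, $\nu>0$ and $t\ge0$. Set $d_0=-g_0$ and $k=0$.
2. If $g_k=0$, stop. Otherwise find $l_k>0$ by a line search and set $x_{k+1}=x_k+l_kd_k$.
3. Set $d_{k+1}=-g_{k+1}+\beta_{k+1}^{\rm iDLHCG}d_k$, increase $k$ by one, and return to step 2.

**Lemma 1.** *For every $\nu>0$, every line search and every choice of $\beta_k$,*

$$g_k^\top d_k\le-\frac{\nu}{1+\nu}\|g_k\|^2,\qquad\|d_k\|\le\Big(1+\frac1\nu\Big)\|g_k\|.$$

*Proof.* The case $k=0$ is clear. For $k\ge1$, let $a=(g_k^\top d_{k-1})^+/(\|g_k\|\|d_{k-1}\|)\in[0,1]$. By (2) and (3),
$$0\le\beta_k^{\rm iDLHCG}\|d_{k-1}\|\le\|g_k\|/(\nu+a).$$
This gives the second inequality. It also gives $g_k^\top d_k\le-\frac{\nu}{\nu+a}\|g_k\|^2$, which implies the first. □

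The proof of global convergence under Wolfe line search in [1, Theorem 1] uses only these two properties of the directions. That theorem therefore holds for all $\nu>0$.

From now on, we make the following assumption.

**Assumption 1.** The line search is exact, and $\beta_k$ in (3) is the FR, DY or CD coefficient.

Let $\theta_k$ be the angle between $d_k$ and $-g_k$, and put

$$u_k=\frac{d_k}{\|d_k\|},\qquad m_k=-g_k^\top u_k=\|g_k\|\cos\theta_k,\qquad c_k=\frac{g_{k-1}^\top g_k}{\|g_{k-1}\|\|g_k\|}.$$

**Lemma 2.** *For $k\ge1$,*

$$u_k=-\cos\theta_k\frac{g_k}{\|g_k\|}+\sin\theta_k\,u_{k-1},\qquad\tan\theta_k=\min\Big\{\frac{\|g_k\|}{m_{k-1}},\frac{1-c_k^+}{\nu}\Big\}.\tag{4}$$

*Moreover, $m_k\ge m_{k-1}\sin\theta_k$, and at least one of the following relations holds:*

$$m_k^{-2}=m_{k-1}^{-2}+\|g_k\|^{-2},\qquad\|g_k\|^2=\big(1+(1-c_k^+)^2\nu^{-2}\big)m_k^2.\tag{5}$$

*Proof.* Since $g_k\perp d_{k-1}$, we have $\tan\theta_k=\beta_k^{\rm iDLHCG}\|d_{k-1}\|/\|g_k\|$. Also $m_{k-1}=\|g_{k-1}\|^2/\|d_{k-1}\|$. Substituting (2) and the FR coefficient gives (4). The remaining claims follow from $m_{k-1}\tan\theta_k\le\|g_k\|$ and $\|g_k\|^2=(1+\tan^2\theta_k)m_k^2$. □

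We call step $k$ *free* if the first relation in (5) holds, and *truncated* otherwise. Step $0$ is free, with the convention $m_{-1}=\infty$.

### 2.2 | Convergence rate on quadratic functions

The next lemma treats quadratics together with the following situation.

**Assumption 2.** The run is infinite and converges to a stationary point $x^*$, near which $f$ is $C^2$. The eigenvalues of $A=\nabla^2f(x^*)$ lie in $[\mu,L]$, where $\mu>0$ and $L=\kappa\mu$.

We translate $x^*$ to the origin and define

$$F_k=x_k^\top Ax_k,\qquad\alpha_k=\|x_{k+1}-x_k\|,\qquad P_k=\frac{g_k^\top g_{k+1}}{\alpha_k},\qquad S_k=\frac{F_k}{m_k}+x_k^\top u_k.$$

Both $P_k$ and $S_k$ vanish for linear CG. We show that truncation can only decrease them.

**Lemma 3.** *If $f(x)=\frac12x^\top Ax$ with $A$ positive definite, then*

$$F_k-F_{k+1}=\alpha_km_k,\qquad P_k\le P_{k-1}\sin\theta_k,\qquad S_k\le S_{k-1}\sin\theta_k.\tag{6}$$

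*Under Assumption 2, the equality holds up to a factor $1+o(1)$, and the inequalities hold up to additive terms $o(\sqrt{F_{k-1}})$.*

*Proof.* We argue under Assumption 2, for large $k$. For a quadratic, all error terms vanish and the argument applies to every $k$.

Let $A_k$ be the mean Hessian on $[x_k,x_{k+1}]$. Then $A_k\to A$ and

$$g_{k+1}-g_k=\alpha_kA_ku_k,\qquad m_k=\alpha_ku_k^\top A_ku_k,\qquad g_k=Ax_k+o(\|x_k\|).\tag{7}$$

Since $\tan\theta_k\le1/\nu$, the numbers $\|g_k\|$, $m_k$ and $\alpha_k$ lie between fixed positive multiples of $\sqrt{F_k}$. Hence
$$F_k-F_{k+1}=-\alpha_ku_k^\top A(x_k+x_{k+1})=(1+o(1))\alpha_km_k.$$

From (4), $g_{k+1}\perp u_k$ and $g_k\perp u_{k-1}$, we get $P_k=\|g_k\|\tan\theta_k\,u_{k-1}^\top A_ku_k$. On the other hand,

$$\alpha_{k-1}u_k^\top A_{k-1}u_{k-1}=u_k^\top(g_k-g_{k-1})=(m_{k-1}\sin\theta_k-m_k)+\cos\theta_k\frac{\alpha_{k-1}P_{k-1}}{\|g_k\|}.$$

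The bracket on the right is nonpositive by Lemma 2. Thus $P_k\le P_{k-1}\sin\theta_k+\nu^{-1}\|g_k\|\|A_k-A_{k-1}\|$.

Finally, (4) and $x_k^\top g_k=(1+o(1))F_k$ give

$$S_k=\sin\theta_k\Big(\frac{F_k\sin\theta_k}{m_k}+x_k^\top u_{k-1}\Big)+o(\sqrt{F_k}).$$

By Lemma 2, the bracket is at most $F_k/m_{k-1}+\alpha_{k-1}+x_{k-1}^\top u_{k-1}$, which equals $S_{k-1}+o(\sqrt{F_{k-1}})$. □

The squared distance from $g_k$ to the ray through $g_{k+1}$ is $(1-(c_{k+1}^+)^2)\|g_k\|^2$. Together with (7), this gives

$$(1-c_{k+1}^+)\|g_k\|^2\le\|g_{k+1}-g_k\|^2\le\lambda_{\max}(A_k)\,\alpha_km_k.\tag{8}$$

**Theorem 1.** *Let Assumption 1 hold, and let $f$ be a strictly convex quadratic with condition number at most $\kappa$. Then, for all $k$,*

$$f(x_k)-f(x^*)\le2\exp\Big(-\frac{k}{3T_Q}\Big)\big(f(x_0)-f(x^*)\big).$$

*Proof.* Since $d_0=-g_0$, we have $P_0=S_0=0$. Hence $P_j\le0$ and $S_j\le0$ for all $j$, by (6). It follows that

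$$c_{j+1}\le0,\qquad m_j\ge F_j/\|x_j\|\ge\sqrt{\mu F_j},\tag{9}$$

and (8) gives $L(F_j-F_{j+1})\ge\|g_j\|^2$.

Put $\xi=\min\{1/\bar\nu,\sqrt\kappa\}=\kappa/T_Q$ and $W=\lceil\xi\rceil$. Consider the steps $j=k,\dots,k+W-1$, where $F_{k+W}>0$. If one of them is truncated, then (5) and (9) give $\|g_j\|^2\ge\xi^2\mu F_{k+W}$ for that step. If all are free, then $\sum_j\|g_j\|^{-2}\le m_{k+W-1}^{-2}$, and the Cauchy–Schwarz inequality gives $\sum_j\|g_j\|^2\ge W^2\mu F_{k+W}$. In both cases,

$$F_k\ge(1+\xi^2/\kappa)F_{k+W}.\tag{10}$$

Since $\xi^2\le\kappa$ and $W\le2\xi$, we have $\exp(W/(3T_Q))\le1+\xi^2/\kappa\le2$. Iterating (10) proves the theorem. □

The treatment of free steps is close to the analysis of CG by Nemirovsky and Yudin, as presented in [12]. The one-sided relations (6) are what carry it across truncated steps.

### 2.3 | Convergence rate near a nondegenerate minimizer

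For a general function, $P_k$ and $S_k$ may be positive when the iterates approach $x^*$. Here the truncation helps, because it keeps the factors $\sin\theta_k$ in (6) away from $1$.

**Theorem 2.** *Under Assumptions 1 and 2,*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\exp\Big(-\frac1{20\,T_{\rm loc}}\Big).$$

*Proof.* By (4), $\cos^2\theta_k\ge\bar\nu^2/2$. For large $k$, (7) and (8) give $1-c_{k+1}^+\le2\kappa\cos^2\theta_k$, so
$$\tan\theta_{k+1}\le2(\kappa/\bar\nu)\cos^2\theta_k.$$
Thus $\cos^2\theta_k\le(\kappa/\bar\nu)^{-2/3}$ implies $\cos^2\theta_{k+1}\ge\frac15(\kappa/\bar\nu)^{-2/3}$. In all cases, one of two consecutive squared cosines is at least $1/(5J)$. Therefore, for large $k$,

$$\sin\theta_k\sin\theta_{k+1}\le\sigma^2,\qquad\sigma=\exp(-1/(20J)).$$

Fix $r$ with $\exp(-1/(20T_{\rm loc}))<r<1$, so that $r>\sigma$. Suppose that $Z_k=\max_{j\le k}r^{-j}\sqrt{F_j}$ is unbounded. Iterating Lemma 3 gives a constant $C_1$ and nonnegative numbers $\varepsilon_j\to0$ such that

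$$\max\{P_k^+,S_k^+\}\le C_1\sigma^k+\sum_{j=1}^k\sigma^{k-j}\varepsilon_j\sqrt{F_{j-1}}=o(r^kZ_k).$$

Take $\xi$ and $W$ as in Theorem 1. Let $k\to\infty$ through the infinitely many indices for which $Z_{k+W}=r^{-k-W}\sqrt{F_{k+W}}$. The sequence $F_j$ is eventually decreasing by Lemma 3. Hence, for $k-1\le j\le k+W$,

$$F_{k+W}\le F_j\le r^{-2(k+W-j)}F_{k+W},\qquad\max\{P_j^+,S_j^+\}=o(\sqrt{F_{k+W}}).$$

Consequently, $c_j^+=o(1)$ and $m_j^2\ge(1-o(1))\mu F_j$ for $k\le j\le k+W$. These estimates replace (9) in the proof of (10), which now gives $F_k\ge(1+\xi^2/\kappa-o(1))F_{k+W}$.

It follows that $r^{-2W}\ge1+\xi^2/\kappa\ge\exp(W/(3T_Q))$. Since $T_Q\le T_{\rm loc}$, this contradicts the choice of $r$. Thus $Z_k$ is bounded, and the theorem follows. □

## 3 | LOWER BOUNDS

### 3.1 | Periodic runs

We seek a quadratic on which the directions are positive multiples of
$$U_0,U_1,\dots,U_N,U_{N-1},\dots,U_0,U_1,\dots,$$
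with a truncation at each turn. The case $N=1$ is a planar zigzag like that of steepest descent [13]. For small $\nu$, it yields only the order $\nu^2\kappa$, so we shall take $N$ of order $1/\nu$. The pattern resembles Forsythe's cycles for restarted CG [14]. We build it from the vibrations of a string carrying point masses [15].

Let $N$ be odd. A *string* consists of points $X_0<\dots<X_N=X<1$ with $X_{N-j}=-X_j$, masses $M_j=M_{N-j}>0$, and a number $0<\tau\le\min\{X,1/100\}$. Put $\ell_j=X_j-X_{j-1}$. For any scalar or vector sequence $U_0,\dots,U_N$, write

$$U_j'=(U_j-U_{j-1})/\ell_j\quad(1\le j\le N),\qquad U_0'=\tau U_0,\qquad U_{N+1}'=-\tau U_N.$$

**Lemma 4.** *Suppose that a symmetric positive definite matrix $A$ and vectors $U_0,\dots,U_N$ satisfy*

$$M_jAU_j=U_j'-U_{j+1}'\quad(0\le j\le N),\tag{11}$$

$$U_i^\top U_j=(1+X_i)(1-X_j)\quad\text{whenever }j\in\{i,i+1\}.\tag{12}$$

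*Suppose also that*

$$b_j:=\sqrt{\frac{(1+X_{j-1})(1-X_j)}{2\ell_j}}\le\frac1\nu\quad(1\le j\le N),\qquad b_1=\frac1\nu.\tag{13}$$

*Then Algorithm 1, applied to $\frac12x^\top Ax$ from a suitable $x_0\neq0$, satisfies $F_k\ge\frac14\exp(-6\tau k/N)F_0$ for all $k$.*

*Proof.* For $1\le j\le N$, define

$$\gamma_j=-U_j-(1-X_j)U_j'=-U_{j-1}-(1-X_{j-1})U_j'=\frac{(1-X_j)U_{j-1}-(1-X_{j-1})U_j}{\ell_j}.$$

By (12),

$$\gamma_j^\top U_{j-1}=0,\qquad\gamma_j^\top U_j=-2(1-X_j),\qquad\|\gamma_j\|^2=2(1-X_{j-1})(1-X_j)/\ell_j.$$

Thus $U_j$ is a positive combination of $-\gamma_j$ and $U_{j-1}$, and its angle with $-\gamma_j$ has tangent $b_j$. With $\hat m_j=2\sqrt{(1-X_j)/(1+X_j)}$, we also have

$$-\gamma_j^\top U_j/\|U_j\|=\hat m_j,\qquad\|\gamma_j\|/\hat m_{j-1}=b_j.$$

Choose $x_0$ so that $g_0=-(1+\tau(1+X))U_0$. By (11), $\gamma_1=g_0+(1+X)M_0AU_0$, so the exact line search gives $g_1=\gamma_1$. Moreover, $m_0\le\hat m_0$. Recall from (9) that $c_k\le0$ throughout the run.

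Suppose that, for some $k\ge1$ and $a>0$,

$$u_{k-1}=U_0/\|U_0\|,\qquad g_k=a\gamma_1,\qquad m_{k-1}\le a\hat m_0.\tag{14}$$

Then $\|g_k\|/m_{k-1}\ge b_1=1/\nu$. By (4), $\tan\theta_k=b_1$, so $u_k=U_1/\|U_1\|$ and $m_k=a\hat m_1$. For $1\le j<N$, (11) gives
$$\gamma_{j+1}=\gamma_j+(1-X_j)M_jAU_j,$$
and this vector is orthogonal to $U_j$. Induction with (4) and (13) now shows that $g_{k+j-1}=a\gamma_j$ and $u_{k+j-1}=U_j/\|U_j\|$ for $1\le j\le N$.

For the turn, put $\rho=\frac{1-\tau(1-X)}{1+\tau(1+X)}$. The last equation in (11) gives

$$\gamma_N+\big(1-X+\rho(1+X)\big)M_NAU_N=\rho\big(-U_N+(1+X)U_N'\big).$$

The reversed sequence $U_N,\dots,U_0$ also satisfies (11) and (12), and the right-hand side is $\rho$ times its vector $\gamma_1$. Furthermore, $\hat m_N\le\rho\hat m_0$, because this is equivalent to $\tau(1-X^2)\le X$. Hence (14) holds at iteration $k+N$ for the reversed sequence, with $\rho a$ in place of $a$. It follows that $g_{k+2N}=\rho^2g_k$ for all $k\ge1$, and so $F_k\ge\rho^{4+2k/N}F_1$.

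Finally, $\rho\ge1-2\tau\ge\max\{0.98,\exp(-3\tau)\}$. The identity $F_k-F_{k+1}=-g_k^\top(x_{k+1}-x_k)$ gives

$$F_0-F_1\le2.04\,M_0(1-X^2),\qquad F_1\ge F_N-F_{N+1}\ge1.96\,M_0(1-X^2).$$

Thus $F_0\le3F_1$. Since $\rho^4/3\ge1/4$, the lemma follows. □

### 3.2 | Construction of the quadratic

Equation (11) suggests taking the coordinates of $U_j$ from the eigenvectors of

$$p_j'-p_{j+1}'=zM_jp_j\qquad(0\le j\le N).\tag{15}$$

This is the eigenvalue problem of the form $Q(p)=\sum_{j=1}^N\ell_j(p_j')^2+\tau(p_0^2+p_N^2)$ relative to $\sum_jM_jp_j^2$. It is tridiagonal and irreducible, so its eigenvalues $0<\lambda_0<\dots<\lambda_N$ are simple. Let $v^{(s)}$ be eigenvectors with $\sum_jM_j(v_j^{(s)})^2=1$. Each is even or odd under $j\mapsto N-j$. The vector $v^{(0)}$ has constant sign and is therefore even.

We can scale each coordinate freely, which leaves $N+1$ weights for the $2N+1$ conditions (12). The next lemma solves these conditions explicitly, and Lemma 6 shows that the weights are positive for a suitable string. Put $Y=X-\tau(1-X^2)\in(0,X)$ and

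$$B(p)=p_N'+(\tau-zM_N)p_N,\qquad\hat B(p)=(1+\tau X-zM_N)p_N-Yp_N'.$$

An *interior solution* is a sequence satisfying (15) for $1\le j\le N-1$. The number $B(p)$ is the residual of the equation for $j=N$.

**Lemma 5.** *For $z=\lambda_s$, let $q$ be a nonzero interior solution whose parity is opposite to that of $v^{(s)}$. Then $B(q)\ne0$, and the numbers $w_s=2\hat B(q)/B(q)$ satisfy*

$$\sum_{s=0}^N\frac{w_s}{\lambda_s}v_i^{(s)}v_j^{(s)}=(1+X_i)(1-X_j)\quad\text{whenever }j\in\{i,i+1\}.$$

*Proof.* Let $p^+(z)$ and $p^-(z)$ be the interior solutions with $p_j^+=1$ and $p_j^-=X_j$ at the two central indices. They are polynomial in $z$, and they are even and odd under $j\mapsto N-j$, respectively. Constancy of the Wronskian gives

$$p_{j-1}^+p_j^--p_j^+p_{j-1}^-=\ell_j\qquad(1\le j\le N).\tag{16}$$

Write $B^\pm=B(p^\pm)$ and $\hat B^\pm=\hat B(p^\pm)$. For $j\in\{i,i+1\}$, consider the rational function

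$$H_{ij}(z)=\frac{\hat B^-}{B^+}\,p_i^+p_j^+-\frac{\hat B^+}{B^-}\,p_i^-p_j^-.$$

*Value at zero.* For $z=0$, we have $p_j^+=1$ and $p_j^-=X_j$ for all $j$. Then $B^+=\hat B^-=\tau$ and $B^-=\hat B^+=1+\tau X$. Hence $H_{ij}(0)=1-X_iX_j$.

*Value at infinity.* Put $R=B^-p^+-B^+p^-$ and $\hat R=\hat B^-p^+-\hat B^+p^-$. By (16),

$$R_N=1,\quad R_N'=zM_N-\tau,\qquad\hat R_N=-Y,\quad\hat R_N'=zM_N-1-\tau X.$$

The recurrence shows that $R_j$ and $\hat R_j$ have degree $N-j$, with equal leading terms when $j<N$. For $D=2B^+B^-$, parity and (16) give

$$DH_{ij}=\hat R_iR_{N-j}+\hat R_{N-i}R_j,\qquad\ell_jD=R_{j-1}R_{N-j}-R_jR_{N-j+1}.$$

Therefore $\deg D=N+1$, $H_{jj}(\infty)=0$ and $H_{j-1,j}(\infty)=\ell_j$. In both cases, $H_{ij}(\infty)=X_j-X_i$.

*Poles.* Every $\lambda_s$ is a zero of $D$, so these are all its zeros and they are simple. Since $R_N=1$, the polynomials $B^+$ and $B^-$ have no common zero. In particular, $B(q)\neq0$.

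If $v^{(s)}$ is proportional to $p^\pm(\lambda_s)$, summation by parts gives

$$(\lambda_s-z)\sum_jM_jp_j^\pm(\lambda_s)p_j^\pm(z)=2p_N^\pm(\lambda_s)B^\pm(z).$$

Also, $R_N=1$ gives $\pm B^\mp p_N^\pm=1$ at $\lambda_s$. Hence the principal part of $H_{ij}$ at $\lambda_s$ is $w_sv_i^{(s)}v_j^{(s)}/(\lambda_s-z)$.

Evaluating the partial fraction expansion at $z=0$ shows that the sum in the lemma equals $H_{ij}(0)-H_{ij}(\infty)=(1+X_i)(1-X_j)$. □

We now specify the string. Let $\nu\le1/8$, and put

$$K=\lfloor(2\nu)^{-1/2}\rfloor\ge2,\qquad N=2K^2-1,\qquad\psi_j=\min\{j,K,N+1-j\}.$$

For a number $0<h\le\nu^2/2$, define

$$\ell_j=h\psi_j^2,\qquad M_j=\frac1{h\psi_j\psi_{j+1}}\quad(1\le j<N),\qquad M_0=M_N=\frac6h.\tag{17}$$

Since $2X=\sum_j\ell_j$, we have $hK^4/2\le X\le hK^4\le1/8$. The quantity $b_1^2=(1-X)(1+X-h)/(2h)$ tends to infinity as $h\to0$ and is less than $\nu^{-2}$ at $h=\nu^2/2$. We can therefore choose $h$ with $b_1=1/\nu$. Using $h\le X\le1/8$ and $K^2\ge2/(9\nu)$, we obtain

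$$h\ge\frac{7\nu^2}{16},\qquad X\ge\frac1{100},\qquad\frac1{3\nu}\le N\le\frac1\nu-1,\qquad\sum_{j=0}^NM_j\le\frac{16}h.\tag{18}$$

We have $b_N=b_1$, and $b_j^2\le1/(8h)<\nu^{-2}$ for $1<j<N$. Thus (13) holds.

**Lemma 6.** *For the string (17) and any $0<\tau\le1/100$, all weights $w_s$ are positive, and all eigenvalues lie in $[\tau h/16,4]$.*

*Proof.* Every sequence satisfies
$$2p_j=p_0+p_N+\sum_{i=1}^j\ell_ip_i'-\sum_{i=j+1}^N\ell_ip_i'.$$
The Cauchy–Schwarz inequality gives $p_j^2\le Q(p)/\tau$, and also $p_j^2\le Q(p)/16$ when $p_0+p_N=0$. By (18) and the Courant–Fischer theorem, $\lambda_0\ge\tau h/16$ and $\lambda_1\ge h$. A constant test sequence gives $\lambda_0\le\tau/M_N$.

Fix $s$, take $q$ as in Lemma 5, and put $E=\lambda_sM_N-\tau$. If $q_N\neq0$ and $\tilde E=q_N'/q_N$, then

$$\frac{w_s}2=\frac{E-1+\tau(1-X)+Y\tilde E}{E-\tilde E}.\tag{19}$$

(i) *The case $s=0$.* Here $E\le0$ and $q$ is odd. The form $Q_0(p)=Q(p)-\lambda_0\sum_jM_jp_j^2$ is nonnegative and vanishes only on multiples of $v^{(0)}$. Thus $2q_NB(q)=Q_0(q)>0$. We may normalize $q_N=1$, and then $\tilde E>E$.

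Being an interior solution, $q$ minimizes $Q_0$ among sequences with its end values. Comparison with $p_j=X_j/X$ gives $2(\tilde E-E)\le2/X-2E$, so $\tilde E\le1/X$. The numerator in (19) is therefore at most $-\tau(1-X)/X<0$. The denominator is also negative, so $w_0>0$.

(ii) *The case $s\ge1$.* Write $\lambda=\lambda_s$. Since $\lambda\ge h$, we have $E\ge5\lambda/h\ge5$. Put $\varepsilon=\lambda/(hE)\in(0,1/5]$.

We use a discrete Darboux transformation. To an interior solution $p$, associate

$$y_0=\lambda p_0/h,\qquad y_j=\psi_jp_j'\quad(1\le j\le N),\qquad y_{N+1}=-\lambda p_N/h.$$

Then $\lambda p_j=h(\psi_{j+1}y_j-\psi_jy_{j+1})$ for $0\le j\le N$. Subtracting consecutive equations gives

$$y_{j-1}+y_{j+1}=\Big(\frac{\psi_{j-1}+\psi_{j+1}}{\psi_j}-\lambda\Big)y_j\qquad(1\le j\le N).\tag{20}$$

The fraction equals $2-1/K$ at $j=K$ and $j=N+1-K$, and equals $2$ elsewhere.

Let $y$ and $\tilde y$ correspond to $v^{(s)}$ and $q$. The two end equations in (15) give $y_0=-\varepsilon y_1$ and $y_{N+1}=-\varepsilon y_N$. Gershgorin's theorem, applied to (20), now yields $\lambda\le4$. Write $\lambda=2-2\cos\vartheta$ with $0<\vartheta\le\pi$. Quotients by $\sin\vartheta$ are understood as limits when $\vartheta=\pi$.

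The sequences $y$ and $\tilde y$ have opposite parities about the index $K^2$. After scaling, their values for $K\le j\le N+1-K$ are, in some order,
$$\cos((j-K^2)\vartheta)\qquad\text{and}\qquad\sin((j-K^2)\vartheta)/\sin\vartheta.$$
Their Wronskian is constant, so

$$|y_N\tilde y_{N+1}-y_{N+1}\tilde y_N|=1.\tag{21}$$

Next, consider

$$I_j=y_j\tilde y_j+y_{j+1}\tilde y_{j+1}-(y_j\tilde y_{j+1}+y_{j+1}\tilde y_j)\cos\vartheta.$$

We have $I_j=I_{j-1}$ wherever the fraction in (20) equals $2$. Put $\varphi=(K^2-K)\vartheta$. Applying (20) at $j=N+1-K$ gives

$$I_N=I_{N+1-K}=-\frac{\cos2\varphi}K+\frac{\sin2\varphi}{2K^2\sin\vartheta},\qquad\text{so}\qquad|I_N|\le\frac1K+\frac{K^2-K}{K^2}=1.$$

Suppose that $|\tilde y_{N+1}|\le\varepsilon|\tilde y_N|$. Then (21) gives $|y_N\tilde y_N|\ge1/(2\varepsilon)$, and hence

$$|I_N|\ge\frac{1-2\varepsilon-\varepsilon^2}{2\varepsilon}\ge\frac75,$$

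a contradiction. Thus $|\tilde y_{N+1}|>\varepsilon|\tilde y_N|$, which means that $q_N\neq0$ and $|\tilde E|<E$. The denominator in (19) is positive, and the numerator is at least $\frac78E-1>0$. Hence $w_s>0$. □

**Theorem 3.** *Let Assumption 1 hold and $\bar\nu^2\kappa\ge10^5$. There are a strictly convex quadratic in at most $\max\{2,1/\nu\}$ variables, with condition number at most $\kappa$, and a point $x_0\neq x^*$ such that, for all $k$,*

$$f(x_k)-f(x^*)\ge\frac14\exp\Big(-\frac{2700\,k}{\bar\nu\kappa}\Big)\big(f(x_0)-f(x^*)\big).$$

*Proof.* If $\nu\le1/8$, take the string (17) with $\tau=150/(\nu^2\kappa)\le1/100$. Set

$$A=\operatorname{diag}(\lambda_0,\dots,\lambda_N),\qquad U_j=\Big(\sqrt{w_s/\lambda_s}\;v_j^{(s)}\Big)_{s=0}^N.$$

Lemmas 5 and 6 give (11) and (12). By (18), the condition number is at most $64/(\tau h)\le\kappa$, and $6\tau/N\le2700/(\nu\kappa)$. Lemma 4 completes this case.

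If $\nu>1/8$, take $N=1$ and $M_0=M_1=1$. Define $X\in(0,1)$ by $\nu^2(1-X)^2=4X$, so that (13) holds and $X>1/300$. Put

$$\tau=\frac1{X(\kappa-1)}<\frac1{300},\qquad A=\operatorname{diag}\Big(\tau,\tau+\frac1X\Big),\qquad U_0,\,U_1=\sqrt{1-X}\,\big(1,\mp\sqrt X\big)^\top.$$

Substitution verifies (11) and (12). The condition number is $\kappa$, and $6\tau\le2700/\kappa$. Lemma 4 applies again. □

*Remark 1.* By (9), Theorems 1 and 3 hold for every coefficient that equals the FR coefficient when the line search is exact and $g_k^\top g_{k-1}\le0$. One example is the hybrid $\max\{0,\min\{\beta_k^{\rm HS},\beta_k^{\rm DY}\}\}$ of [16].

*Remark 2.* In the planar example, every step after the first is truncated. The PRP, HS and LS coefficients are at least the FR coefficient when $c_k\le0$, so they produce the same run. Thus, for $\nu>1$, the lower bound of order $\kappa$ also covers the LS coefficient used in the experiments of [1]. As a check by hand, take $\nu=4/3$, $A=\operatorname{diag}(1,401)$ and $g_0=(-2,1)^\top$. The directions alternate between multiples of $(2,-1)^\top$ and $(2,1)^\top$, and $\|g_{k+1}\|=\frac{397}{405}\|g_k\|$ for $k\ge1$.

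### 3.3 | Slow runs without truncation

When $\nu$ is very small, the truncation can fail to interrupt a slow FR run. The next example adapts the ideas of Crowder and Wolfe [7] and Powell [9]. Its parameters are chosen to keep the FR coefficient below the threshold (2).

**Theorem 4.** *Let $\kappa\ge4$ and $J\ge16\sqrt\kappa$. There is a function $f\in C^\infty(\mathbb R^4)$ that agrees with a positive definite quadratic form of condition number $\kappa$ outside a closed ball not containing the origin, and for which a run under Assumption 1 satisfies*

$$\|x_k\|=(1-16/J)^{k/2}\|x_0\|>0.$$

*Proof.* The hypothesis implies $\nu<1$. Put

$$\delta=16/J\le\kappa^{-1/2},\qquad r=\sqrt{1-\delta},\qquad L=\min\{1,\kappa\delta/2\},\qquad\mu=L/\kappa.$$

Then $(1-r)^2\le\delta^2\le\mu\le\delta/2$ and $\delta\le L\le1$. With $(a_1,a_2)=(\mu,L)$, we can therefore choose $\zeta_1,\zeta_2\in\mathbb C$ and $\pi_1,\pi_2\ge0$ such that

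$$|\zeta_i|=r,\qquad|1-\zeta_i|^2=a_i,\qquad\pi_1+\pi_2=1,\qquad\frac{\pi_1}{a_1}+\frac{\pi_2}{a_2}=\frac1\delta.$$

Identify $\mathbb R^4$ with $\mathbb C^2$. Let $A=\operatorname{diag}(a_1,a_2)$, $g_k=(\sqrt{\pi_i}\,\zeta_i^k)_i$ and $x_k=A^{-1}g_k$. The steps

$$d_k=x_{k+1}-x_k=\big(-\sqrt{\pi_i}\,\zeta_i^k/(1-\bar\zeta_i)\big)_i$$

satisfy $d_{k+1}=-g_{k+1}+r^2d_k$. Since $\operatorname{Re}\frac1{1-\bar\zeta_i}=\frac{a_i+\delta}{2a_i}$, we have $-g_k^\top d_k=\|g_k\|^2=r^{2k}$. Hence $g_{k+1}^\top d_k=0$. These are FR steps with exact line search, and $\cos^2\theta_k=\delta$.

The cosine $c_k=c$ is constant and satisfies

$$(1-r)^2+2r(1-c)=\sum_i\pi_ia_i=\mu+L-\frac{\mu L}\delta\ge\mu+\frac L2.$$

Thus $1-c^+\ge L/4$. The definition of $J$ gives $L\sqrt\delta\ge4\nu$. Consequently, $\tan\theta_k<\delta^{-1/2}\le(1-c^+)/\nu$, and no step is truncated.

It remains to make the first direction a steepest descent direction. Let $v=g_0+m_0u_0$, which is orthogonal to $u_0$, and set

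$$f(x)=\tfrac12x^\top Ax-\eta(x)\,v^\top(x-x_0).$$

Here $\eta$ is smooth, $0\le\eta\le1$ and $\eta(x_0)=1$. Its support lies in a ball around $x_0$ so small that $f>\frac12x_1^\top Ax_1$ on the ball and the ball contains neither the origin nor any later iterate.

Then $\nabla f(x_0)=-m_0u_0$, and $f$ agrees with the quadratic on the first search line. The quantities $u_0$, $m_0$ and $x_1$ are unchanged, while $c_1$ becomes $0$. By (4), Algorithm 1 generates the points $x_k$ constructed above. □

*Remark 3.* In Theorems 3 and 4, each step minimizes $f$ globally on its search line. It also satisfies the Wolfe conditions whenever the sufficient decrease parameter is at most $1/2$. The lower bounds therefore apply to the Wolfe version of the method as well.

### 3.4 | Worst-case convergence rates

Let $\mathcal E_k$ be the supremum of $(f(x_k)-f(x^*))/(f(x_0)-f(x^*))$ over all strictly convex quadratics with condition number at most $\kappa$ and all $x_0\ne x^*$. Let $\mathcal R$ be the supremum of $\limsup_k\|x_k-x^*\|^{1/k}$ over all functions and runs satisfying Assumption 2. Both suprema range over all dimensions.

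**Theorem 5.** *Let Assumption 1 hold and $\nu>0$.*

*(i) If $\kappa\ge4$, then $\frac14\exp(-2700k/T_Q)\le\mathcal E_k\le2\exp(-k/(3T_Q))$ for all $k$.*

*(ii) If $\kappa\ge10^{15}$, then $\exp(-1350/T_{\rm loc})\le\mathcal R\le\exp(-1/(20T_{\rm loc}))$.*

*Proof.* The upper bounds are Theorems 1 and 2.

(i) If $\bar\nu^2\kappa\ge10^5$, apply Theorem 3. Otherwise $T_Q\le317\sqrt\kappa$, and we use the classical sharpness of the Chebyshev bound [17]. For each $k\ge1$, it provides a quadratic of condition number $\kappa$ and a starting point such that every point of $x_0+\operatorname{span}\{g_0,Ag_0,\dots,A^{k-1}g_0\}$ has error ratio at least

$$\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}\ge\exp\Big(-\frac{5k}{\sqrt\kappa}\Big)\ge\exp\Big(-\frac{2700k}{T_Q}\Big).$$

The iterate $x_k$ lies in this affine space.

(ii) If $\nu\ge\kappa^{-1/3}$, then $T_{\rm loc}=\bar\nu\kappa$ and $\bar\nu^2\kappa\ge10^5$, so Theorem 3 applies. Otherwise $T_{\rm loc}=J\ge\kappa^{2/3}\ge16\sqrt\kappa$, and Theorem 4 gives $\mathcal R\ge\sqrt{1-16/J}\ge\exp(-16/J)$. □

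We have not optimized the constants or the thresholds on $\kappa$. The upper bounds hold for every $\kappa\ge1$.

## 4 | CONCLUSIONS

For exact line search and the FR, DY or CD coefficient, Theorem 5 determines how the worst-case speed of the iDLHCG method depends on $\nu$. The truncation has two opposite effects. It interrupts the accumulation of past directions, at a cost of order $\min\{1,\nu\}\kappa$ iterations per digit. It also damps errors inherited from the nonquadratic part of the objective, on the time scale $J$. On quadratics only the first effect is present, and the order of linear CG is retained exactly when $\nu=O(\kappa^{-1/2})$. For general runs converging to a nondegenerate minimizer, the two effects balance at $\nu=\kappa^{-1/3}$.

Three questions remain open here: the sharp order for the PRP, HS and LS coefficients when $\nu$ is small, upper bounds under inexact line search, and a rule for choosing $\nu$ without an estimate of $\kappa$.
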